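# KRONECKER ACCURACY LIMITS CURVATURE DRIFT: SHARP LOGARITHMIC BOUNDS FOR TASK-VECTOR TRANSFER

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-compensated task-vector transfer (CurvTV) moves a fine-tuning update to a new base model using a Kronecker-factored Hessian surrogate. Its guarantee adds two errors: the surrogate error $\eta$, and the drift $\rho R$ of a $\rho$-Lipschitz Hessian over a distance $R$. We show that these errors are linked. Suppose a layerwise Kronecker surrogate is within $\eta$ of the Hessian in operator norm throughout a ball of radius $10R$, and its factors are bounded and stay away from rank one. Then the Hessian drifts by only $O(\eta\log(2+\rho R/\eta))$ within distance $R$ of the center, independently of width and depth. For smooth convex losses, the transfer guarantee therefore depends only logarithmically on $\rho$. For K-FAC we find the exact dependence on the ratio of the two largest input eigenvalues. We also show that averaging the output factors caps the logarithm at $\log d$, where $d$ is the number of parameters. One-layer examples match both K-FAC transfer bounds up to absolute constants, provided $\rho R\ge\eta$ and the regularization is at least the smoothness constant. The second bound is then optimal among all linear transfer rules.

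## 1 Introduction

A task vector is the change in parameters produced by fine-tuning (Ilharco et al., 2022). Adding it to another base model can save a second fine-tuning run. Anonymous (2026) showed that the error of this shortcut is governed by a path-averaged Hessian. They proposed CurvTV, which corrects for it using the Hessian at the fine-tuned source. With the exact Hessian, the optimality gap for base models at distance $R$ falls from $O(R^2)$ to $O(R^4)$.

In practice, CurvTV replaces the Hessian by K-FAC (Martens & Grosse, 2015). For smooth convex losses, Corollary 4.5 of Anonymous (2026) then bounds the gap by a multiple of

$$(\eta+\rho R)^2R^2, \tag{1}$$

where $\eta$ bounds the surrogate error at the source and $\rho$ is the Lipschitz constant of the Hessian. This bound treats the surrogate as an arbitrary perturbation, which suggests a first question:

*Can a Hessian stay close to Kronecker form and still drift at the rate $\rho R$?*

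We show that it cannot, once $\rho R$ is much larger than $\eta$ and provided the factors stay away from rank one (Section 3). The derivative of a Hessian is a fully symmetric tensor, and this symmetry conflicts with motion along the set of Kronecker products. Each doubling of the distance therefore adds only $O(\eta)$ to the drift. This improves Eq. (1) whenever the surrogate is accurate on a whole ball (Section 4), and it raises a second question:

*How far can the guarantee be improved?*

For K-FAC we give matching upper and lower bounds (Section 5). Throughout the following summary, the surrogate is assumed $\eta$-accurate on a ball of radius $10R$.

- For layerwise Kronecker surrogates with bounded, nondegenerate factors, the drift is $O(\eta\log(2+\rho R/\eta))$. The constant is independent of width and depth, convexity is not required, and the logarithm is necessary.
- For K-FAC on smooth convex losses, we bound the gap of CurvTV and of an averaged variant. The variant needs no Lipschitz assumption on the Hessian.
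- Both bounds are tight when $\rho R\ge\eta$ and the regularization is at least the smoothness constant. In that regime, no linear rule beats the averaged variant by more than a constant in the worst case, even with full knowledge of the loss.
- Read in reverse, the drift bound applies to each individual smooth convex loss with a Lipschitz Hessian. If the Hessian moves by $\omega$, every surrogate in our classes leaves a gap of order at least $\omega^2\|\theta_2-\theta_1\|^2/\log^2(2+\rho R/\omega)$ at some nearby source, for arbitrarily close base models $\theta_1,\theta_2$.

## 2 Preliminaries

A model is $\theta=(W_1,\dots,W_L)\in\mathbb R^d$, with layers $W_l\in\mathbb R^{m_l\times n_l}$. The task loss $\ell$ is twice continuously differentiable, with Hessian $H(\theta)$. Parameters carry the Euclidean norm and curvature matrices carry the operator norm. We write $\mathbb B(x,R)$ for a closed ball and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

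Following Anonymous (2026), fine-tuning a base model $\theta_i$ returns the minimizer $\theta_i^\star$ of

$$\mathcal L_i(\theta):=\ell(\theta)+\frac\alpha2\|\theta-\theta_i\|^2,\qquad \alpha>0.$$

We set $\mathrm{Gap}(\theta):=\mathcal L_2(\theta)-\mathcal L_2(\theta_2^\star)$. Compensation with a matrix $M\succeq0$ produces

$$\theta_M:=\theta_1^\star+\alpha(\alpha I+M)^{-1}(\theta_2-\theta_1).$$

The choice $M=0$ is vanilla transfer.

A **Kronecker surrogate** is a block-diagonal field

$$K(\theta)=\bigoplus_{l=1}^L A_l(\theta)\otimes G_l(\theta)$$

with measurable, positive semidefinite factors. The block $A\otimes G$ acts on a layer by $E\mapsto GEA$. **CurvTV** is the rule $M=K(\theta_1^\star)$.

## 3 A Logarithmic Law for Curvature Drift

Section 3.1 treats arbitrary Kronecker surrogates, and Section 3.2 sharpens the result for K-FAC. Fix a center $x$ and a radius $R$. Let $\mathcal B:=\mathbb B(x,10R)$, and define the **drift**

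$$\omega:=\sup_{y\in\mathbb B(x,R)}\|H(y)-H(x)\|.$$

**Assumption 3.1** (Uniform accuracy). For some $\eta>0$, $\|H-K\|\le\eta$ on $\mathcal B$.

**Assumption 3.2** (Lipschitz Hessian). $H$ is $\rho$-Lipschitz on $\mathcal B$.

We write $t:=\rho R/\eta$. Assumption 3.2 alone gives $\omega\le\eta t$.

### 3.1 Arbitrary Kronecker Factors

**Assumption 3.3** (Nondegenerate factors). On $\mathcal B$, $\|K\|\le\beta$ and $\lambda_2(A_l)\lambda_2(G_l)\ge\mu>0$ for every $l$.

This assumption constrains only the two largest eigenvalues of each factor. The others may vanish.

**Theorem 3.4** (Logarithmic drift). *Under Assumptions 3.1–3.3,*

$$\omega\le C\eta\log(2+t),$$

*where $C$ depends only on $\beta/\mu$.*

The proof appears in Appendices B.1 and B.2. Rank-one test directions detect the difference between two Kronecker surrogates. Symmetry of mixed differences lets us exchange a test direction with a displacement, so rank-one displacements suffice as well. This reduces the problem to $4\times4$ weight matrices, where we smooth the loss one scale at a time.

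*Remark 3.5* (Role of the structure). A diagonal surrogate is exact for every separable loss, however much the Hessian drifts. A Kronecker surrogate with a rank-one factor is likewise exact for every convex loss of the form $\phi(Wa)$. The theorem thus needs both the product structure and some nondegeneracy.

### 3.2 The Exact Rate for K-FAC

In K-FAC, $A_l$ is the second moment of the inputs to layer $l$. In a feed-forward network with untied layers, it does not depend on $W_l$. This fact lets us drop the nondegeneracy condition on $G_l$.

**Assumption 3.6** (K-FAC structure). For every $l$, $A_l$ does not depend on $W_l$, and $0<\lambda_1(A_l)\le\gamma\lambda_2(A_l)$ on $\mathcal B$.

The output factors may come from the Fisher matrix, the empirical Fisher, or an oracle. Any overall normalization can be absorbed into them. Define

$$\Lambda_\gamma(t):=\gamma\left(1+\frac{\log(1+t)}{\log(2\gamma)}\right).$$

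**Theorem 3.7** (K-FAC drift). *Under Assumptions 3.1, 3.2 and 3.6, $\omega\le626\,\eta\Lambda_\gamma(t)$.*

This bound diverges as $\rho\to\infty$. Transfer, however, depends only on differences of gradients, and these obey a bound that does not involve $\rho$. Let $\bar G_l$ be the mean of $G_l(x+W)$, where $W$ is uniform in the radius-$R$ ball of layer $l$. Define the **averaged surrogate**

$$\bar K:=\bigoplus_l A_l(x)\otimes\bar G_l.$$

It takes the same storage as K-FAC.

**Theorem 3.8** (Dimension cap). *Under Assumptions 3.1 and 3.6, every $E$ with $\|E\|\le R$ satisfies*

$$\|\nabla\ell(x+E)-\nabla\ell(x)-\bar KE\|\le200\,\eta\Lambda_\gamma(d)\,R.$$

Appendix B.3 proves both theorems.

## 4 Consequences for Task-Vector Transfer

We now turn the drift bounds into upper and lower bounds on the gap. Proofs are in Appendix C.

**Assumption 4.1** (Smooth convex loss). $0\preceq H\preceq\beta I$ everywhere, and $\|K\|\le\beta$ on $\mathcal B$.

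### 4.1 Improved Guarantees

We call the rule $M=\bar K$ **averaged CurvTV**.

**Theorem 4.2** (Upper bounds). *Let $\theta_1^\star=x$ and $\|\theta_2-\theta_1\|\le R$. Under Assumptions 3.1, 3.2 and 4.1,*

$$\mathrm{Gap}(\theta_M)\le C\,\frac{\alpha+\beta}{\alpha^2}\,\eta^2R^2\,\Xi^2$$

*in each of the following cases.*

| | Rule | Further assumption | $\Xi$ |
|---|---|---|---|
| (a) | CurvTV | 3.3 | $\log(2+t)$ |
| (b) | CurvTV | 3.6 | $1+\min\{t,\Lambda_\gamma(t)\}$ |
| (c) | Averaged CurvTV | 3.6 | $1+\min\{t,\Lambda_\gamma(t),\Lambda_\gamma(d)\}$ |

*The constant $C$ depends only on $\beta/\mu$ in (a), and is absolute in (b) and (c). Without Assumption 3.2, part (c) holds with $\Xi=\Lambda_\gamma(d)$.*

In this notation, Eq. (1) corresponds to $\Xi=1+t$. The improvement comes at a price: the surrogate must be accurate on $\mathcal B$, whereas Eq. (1) uses its accuracy only at $x$.

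### 4.2 A Lower Bound for Every Loss

**Corollary 4.3** (Drift forces a quadratic gap). *Suppose $\omega>0$, Assumptions 3.2 and 4.1 hold, and $K$ satisfies Assumption 3.3 or 3.6. Then*

$$\eta^\star:=\sup_{\mathcal B}\|H-K\|\ge\frac{c\,\omega}{\log(2+\rho R/\omega)},$$

*where $c>0$ depends only on $\beta/\mu$ or on $\gamma$, respectively. Moreover, for some source with $\theta_1^\star\in\mathcal B$, CurvTV satisfies*

$$\limsup_{\theta_2\to\theta_1}\frac{\mathrm{Gap}(\theta_{K(\theta_1^\star)})}{\|\theta_2-\theta_1\|^2}\ge\frac{\alpha^3(\eta^\star)^2}{8(\alpha+\beta)^4}.$$

Thus no choice of factors in these classes gives the quartic rate at every source in $\mathcal B$, unless the loss is quadratic on $\mathbb B(x,R)$.

## 5 Matching Lower Bounds

A **linear rule** outputs $\theta_1^\star+J(\theta_2-\theta_1)$. The matrix $J$ may depend on the entire loss, the source, $\alpha$ and $R$, but not on the target. Vanilla transfer, exact-Hessian CurvTV and both rules of Section 4.1 are linear.

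**Theorem 5.1** (Tightness). *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1$ and $\eta,\rho,R>0$, with $t=\rho R/\eta\ge1$. In each part below, there are a one-layer loss on $\mathbb R^{m\times2}$, a source, and a number $\beta$ such that the loss and its K-FAC surrogate satisfy Assumptions 3.1, 3.2, 3.6 and 4.1, and the conclusion holds for all $\alpha\ge\beta$.*

*(a) For any $m\ge1$, the drift is at least $c\eta\min\{t,\Lambda_\gamma(t)\}$. For some target within distance $R$, CurvTV has gap at least*

$$\frac c\alpha\,\eta^2R^2\min\{t,\Lambda_\gamma(t)\}^2.$$

*(b) For any $m\ge64$, with $d=2m$, every linear rule has, for some target within distance $R$, gap at least*

$$\frac c\alpha\,\eta^2R^2\min\{t,\Lambda_\gamma(t),\Lambda_\gamma(d)\}^2.$$

The example, given in Appendix D, has a bias and one feature that is rarely large. The curvature of each output unit varies like the logarithm of its pre-activation. A displacement concentrated on one unit therefore meets a different curvature from one spread over many units, and no single matrix serves both.

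The same example shows that the logarithm in Theorem 3.4 is necessary, already for $\beta/\mu=2$.

## 6 Conclusion

A uniformly accurate Kronecker surrogate with nondegenerate factors allows the Hessian to drift only logarithmically. For smooth convex losses, this improves the guarantee of CurvTV and also limits how accurate its surrogate can be. For K-FAC with $\rho R\ge\eta$ and $\alpha\ge\beta$, the dependence of our bounds on $\eta$, $\rho$, $R$, $\gamma$ and $d$ cannot be improved beyond absolute constants.

## References

Anonymous. Directional curvature governs task-vector transfer: Theory and curvature compensation. Submitted to ICLR 2027, 2026.

A. Bernacchia, M. Lengyel, and G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. *NeurIPS*, 2018.

J. Birnick and R. Saab. WaterKron and FlipFlop Hessian: Information-theoretically grounded quantization with Kronecker-factored Hessians. arXiv:2609.14706, 2026.

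A. Botev, H. Ritter, and D. Barber. Practical Gauss-Newton optimisation for deep learning. *ICML*, 2017.

R. Eschenhagen, A. Immer, R. E. Turner, F. Schneider, and P. Hennig. Kronecker-factored approximate curvature for modern neural network architectures. *NeurIPS*, 2023.

G. Friesecke, R. D. James, and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55, 2002.

G. Ilharco et al. Editing models with task arithmetic. arXiv:2212.04089, 2022.

F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 14, 1961.

N. J. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.*, 131, 2003.

N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255, 1979.

B. Liu, W. Zhou, and C. Zhao. Rethinking Bregman divergences in Kronecker-factored optimizers. arXiv:2606.00542, 2026.

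J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

E. Matoušková. Almost isometries of balls. *J. Funct. Anal.*, 190, 2002.

Yu. G. Reshetnyak. *Stability Theorems in Geometry and Analysis*. Kluwer, 1994.

F. Rinaldi et al. Update your transformer to the latest release: Re-basin of task vectors. arXiv:2505.22697, 2025.

F. Rinaldi, A. Panariello, G. Salici, A. Porrello, and S. Calderara. Transporting task vectors across different architectures without training. arXiv:2602.12952, 2026.

C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

## A Additional Discussions

### A.1 Related Works

**Task-vector transfer.** Rinaldi et al. (2025; 2026) align the source and target before moving a task vector. The closest work is Anonymous (2026), from which we take the proximal model, the path-averaged Hessian identity and CurvTV. That analysis uses only the norm of the surrogate error. We study what the Kronecker form adds to it.

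**Accuracy of Kronecker approximations.** K-FAC recovers the layerwise Gauss–Newton blocks of deep linear networks under squared loss (Bernacchia et al., 2018; Eschenhagen et al., 2023). Those losses are quadratic in each layer, consistent with our results. Liu et al. (2026) observe that a generic covariance is not a Kronecker product, and Birnick & Saab (2026) quantify the mismatch for a given Hessian. These two results concern one matrix at a time. Our obstruction comes from the compatibility of Hessians at different points.

**Geometric rigidity.** John (1961) showed that a map whose derivative stays near the rotations is close to one rigid motion, with a derivative that may drift logarithmically. Reshetnyak (1994) treats conformal maps, and Friesecke et al. (2002) prove an $L^2$ estimate. Building on John and on Matoušková (2002), Kalton (2003) obtained the sharp $\log d$ loss for quasi-isometries of a ball. Theorems 3.4 and 3.8 are analogues for Kronecker Hessians, and the scale-by-scale viewpoint comes from that literature. Our comparison of concentrated and spread vectors adapts the idea behind the map of Kalton & Peck (1979). None of these theorems is used in our proofs.

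### A.2 Limitations

Uniform accuracy in operator norm is a strong hypothesis, and we do not claim that it holds with small $\eta$ in large networks. For a loss with substantial drift, the relevant reading is Corollary 4.3. The drift theorems allow nonconvex losses, but the transfer results assume convexity and a shared $\alpha$. We have not optimized their dependence on $\beta/\alpha$. The dimension cap is proved only under Assumption 3.6, and we do not analyze the cost of estimating $\bar K$ by sampling.

## B Further Details on Section 3

### B.1 Reduction to Rank-One Displacements

Call $D$ **elementary** if it is supported in one layer and equals $vu^\top$ there, for unit vectors $u,v$. Write $H_{DZ}:=\langle D,HZ\rangle$.

**Lemma B.1.** *Suppose $\|H-K\|\le\eta$ on $\mathbb B(x,3R)$. Suppose also that*

$$|H_{DD}(y+sD')-H_{DD}(y)|\le w$$

*for all $y\in\mathbb B(x,2R)$, all $|s|\le R$, and all elementary $D,D'$ in a common layer. Then $\omega\le12w+26\eta$.*

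*Proof.* We first show that elementary directions detect changes in $H$. Let $M=A\otimes G-A'\otimes G'$, and let $b$ be the supremum of $|\langle D,MD\rangle|$ over elementary $D$.

Choose an Auerbach basis $(B_i)$ of $\mathrm{span}(A,A')$ in the operator norm. It has at most two elements, and both the $B_i$ and their coordinate functionals $\varphi_i$ have norm one. By Hahn–Banach and trace duality, each $\varphi_i$ is a convex combination of functionals $X\mapsto\pm u^\top Xu$. Hence $M=\sum_iB_i\otimes C_i$, where $C_i=(\varphi_i\otimes\mathrm{id})M$ has norm at most $b$. It follows that $\|M\|\le2b$.

Applying this to each block of $K(y)-K(y')$ gives

$$\|H(y)-H(y')\|\le2\sup_D|H_{DD}(y)-H_{DD}(y')|+6\eta. \tag{2}$$

Next, compute the mixed difference of $\partial_D\ell$ along $RD$ and $Z$ in both orders:

$$R\int_0^1\big[H_{DD}(y+Z+sRD)-H_{DD}(y+sRD)\big]ds=\int_0^1\big[H_{DZ}(y+sZ+RD)-H_{DZ}(y+sZ)\big]ds.$$

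If $y$ and $y+Z$ lie in $\mathbb B(x,2R)$, the hypothesis with $D'=D$ yields

$$|H_{DD}(y+Z)-H_{DD}(y)|\le2w+\frac1R\sup_{s\in[0,1]}|H_{DZ}(y+sZ+RD)-H_{DZ}(y+sZ)|. \tag{3}$$

Take $y\in\mathbb B(x,R)$ and $Z=RD'$ with $D'$ elementary. If $D$ lies in the layer of $D'$, the left side of Eq. (3) is at most $w$. Otherwise $|H_{DZ}|\le\eta R$, because $K$ is block diagonal, and the left side is at most $2w+2\eta$. By Eq. (2),

$$\|H(y+RD')-H(y)\|\le4w+10\eta.$$

Now take $y=x$ and any $\|Z\|\le R$ in Eq. (3). The last display bounds its right side by $6w+10\eta$. A final use of Eq. (2) proves the lemma. □

### B.2 Proof of Theorem 3.4

We begin in fixed dimension.

**Lemma B.2.** *Let $\mathcal M$ be a compact set of products $A\otimes G$, where $A\in\mathbb R^{q\times q}$ and $G\in\mathbb R^{p\times p}$ are symmetric of rank at least two. There are $c\in(0,1]$ and $C$, depending only on $\mathcal M$, with the following property.*

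*Let $f$ have a $\rho$-Lipschitz Hessian on $\mathbb B(0,3R)\subset\mathbb R^{p\times q}$. Suppose that at each point the Hessian is within $\eta$ of some Kronecker product of symmetric matrices, and within $c$ of one fixed element of $\mathcal M$. Then, for $\|z\|\le R$,*

$$\|\nabla^2f(z)-\nabla^2f(0)\|\le C\eta\log(2+\rho R/\eta).$$

*Proof.* **Step 1: an algebraic inequality.** Index matrices so that $(A\otimes G)_{ia,jb}=A_{ij}G_{ab}$. Let $N(M)$ be the vector consisting of

- all differences $M_{ia,jb}-M_{ja,ib}$, and
- all $2\times2$ minors of the rearrangement of $M$ with rows $(i,j)$ and columns $(a,b)$ (Van Loan & Pitsianis, 1993).

The map $N$ is polynomial of degree two and vanishes on Kronecker products of symmetric matrices. We claim that for some $c$ and $C_0$, every $M$ within $c$ of $\mathcal M$ and every fully symmetric 3-tensor $T$ on $\mathbb R^{p\times q}$ satisfy

$$\|T\|\le C_0\max_{\|e\|=1}\big\|N'(M)[T(\cdot,\cdot,e)]\big\|. \tag{4}$$

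By compactness and continuity, it suffices to show that, for $M=A\otimes G\in\mathcal M$, the right side vanishes only when $T=0$.

Suppose it vanishes. The linear entries of $N$ show that $T_{ia,jb,kc}$ is invariant under exchanging $i$ and $j$. Together with full symmetry, this makes $T$ symmetric in $(i,j,k)$ and in $(a,b,c)$ separately. Thus $T\in\mathrm{Sym}^3(\mathbb R^q)\otimes\mathrm{Sym}^3(\mathbb R^p)$.

The differential of the minors at a rank-one matrix vanishes exactly on the tangent space to the rank-one matrices. Each slice $T(\cdot,\cdot,e)$ therefore has the form $X\otimes G+A\otimes Y$. Let

$$\pi_A:\mathrm{Sym}^3(\mathbb R^q)\to(\mathbb R^{q\times q}/\mathbb RA)\otimes\mathbb R^q$$

be the quotient map on the first two indices, and define $\pi_G$ likewise. Then $(\pi_A\otimes\pi_G)T=0$.

An element of $\ker\pi_A$ has the form $A_{ij}v_k$, with $A_{ij}v_k=A_{ik}v_j$. If $v\ne0$, this forces $\operatorname{rank}A\le1$. So $\pi_A$ is injective, and so are $\pi_G$ and $\pi_A\otimes\pi_G$. Hence $T=0$.

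**Step 2: smoothing one scale at a time.** Set

$$k_\star:=\lceil\log_2(2+\rho R/\eta)\rceil,\qquad h_k:=2^{k-k_\star}R.$$

Fix a smooth probability density supported in the unit ball, and let $\phi_k$ be its rescaling to radius $h_k$. Define $H_0:=\nabla^2f$ and $H_{k+1}:=H_k*\phi_{k+1}$ for $k<k_\star$. Each $H_k$ is a Hessian, defined on a ball containing $\mathbb B(0,R)$. Being an average, it remains within $c$ of the fixed element of $\mathcal M$. Put

$$\nu_k:=\sup\|N(H_k)\|,\qquad s_k:=h_k\operatorname{Lip}(H_k).$$

Then $\nu_0=O(\eta)$ and $s_0\le\eta$.

Fix $z$ and let $M=H_{k+1}(z)$. For $\|z'-z\|\le h_{k+1}$ we have $\|H_k(z')-M\|\le4s_k$, so

$$N(H_k(z'))=N(M)+N'(M)[H_k(z')-M]+O(s_k^2).$$

Integrating against $\phi_{k+1}(z-z')$ removes the linear term and gives $\|N(M)\|\le\nu_k+O(s_k^2)$. Integrating against $\partial_e\phi_{k+1}(z-z')$ removes the constant terms and gives

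$$\|N'(M)[\partial_eH_{k+1}(z)]\|=O\big((\nu_k+s_k^2)/h_{k+1}\big).$$

The tensor $\nabla H_{k+1}(z)$ is fully symmetric, so Eq. (4) applies to it. For some $C_1\ge1$ we obtain

$$\nu_0\le C_1\eta,\qquad\nu_{k+1}\le\nu_k+C_1s_k^2,\qquad s_{k+1}\le C_1(\nu_k+s_k^2).$$

If $9C_1^4\eta k_\star>1$, the lemma is immediate, because the Hessian varies by at most $2c$. Otherwise, induction shows that for all $k\le k_\star$,

$$s_k\le3C_1^2\eta,\qquad\nu_k\le C_1\eta+9kC_1^5\eta^2\le2C_1\eta.$$

Since $\|H_{k+1}-H_k\|\le2s_k$ pointwise, every $\|z\|\le R$ satisfies

$$\|H_0(z)-H_0(0)\|\le4\sum_{k<k_\star}s_k+s_{k_\star}\le15C_1^2\eta k_\star.\qquad\square$$

*Proof of Theorem 3.4.* Rescale the loss so that $\beta=1$. For $p,q\in\{2,3,4\}$, apply Lemma B.2 to the compact set of products of positive semidefinite factors with $\|A\otimes G\|\le1$ and $\lambda_2(A)\lambda_2(G)\ge\mu$. Take the smallest resulting $c$ and the largest $C$.

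First assume that $\eta\le c/2$ and that $\|H-H(x)\|\le c/4$ on $\mathbb B(x,5R)$. Fix $y\in\mathbb B(x,2R)$ and elementary directions $vu^\top$, $v'u'^\top$ in layer $l$. Let $\mathcal U$ be spanned by $u$, $u'$ and two top eigenvectors of $A_l(y)$. Let $\mathcal V$ be spanned by $v$, $v'$ and two top eigenvectors of $G_l(y)$.

Restrict the loss to $y+\mathcal V\otimes\mathcal U$. Compression to this subspace preserves Kronecker form, and at $y$ it preserves the two top eigenvalues of each factor. Lemma B.2 therefore applies and supplies the hypothesis of Lemma B.1. We obtain

$$\omega\le\Omega:=C_2\eta\log(2+\rho R/\eta), \tag{5}$$

with $C_2\ge2$ depending only on $\mu$.

It remains to remove the extra assumption. If $\Omega>c/40$, the theorem follows from the trivial bound $\omega\le1+2\eta$. So suppose $\Omega\le c/40$, which also gives $\eta\le c/2$. Let $P(h)$ be the statement

$$\|H-H(y)\|\le\Omega\ \text{ on }\mathbb B(y,h),\quad\text{for every }y\in\mathbb B(x,10(R-h)).$$

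By Assumption 3.2, $P(2^{-j}R)$ holds for large $j$. Suppose $P(h)$ holds with $2h\le R$, and let $y\in\mathbb B(x,10(R-2h))$. Ten steps of length $h$ show that $\|H-H(y)\|\le c/4$ on $\mathbb B(y,10h)$. Eq. (5), with center $y$ and radius $2h$, then gives $P(2h)$. By induction $P(R)$ holds, which is the claim. □

### B.3 Proofs of Theorems 3.7 and 3.8

Fix a layer and a base point $y\in\mathbb B(x,2R)$. For $W$ in that layer, let $f(W):=\ell(y+W)$ and $F:=\nabla f$. Rotate the input coordinates so that the input factor is $A=\mathrm{diag}(a_1,\dots,a_n)$, with $a_1\ge a_2\ge\cdots$. It does not depend on $W$, and

$$\|\nabla^2f(W)-A\otimes G(W)\|\le\eta\qquad\text{for }\|W\|\le4R.$$

Split the columns into three groups: $\{1\}$, $\{2,4,\dots\}$ and $\{3,5,\dots\}$. Assign partners by $\sigma(1)=2$ and $\sigma(j)=j-1$ for $j\ge2$. On each group $S$, the map $\sigma$ is injective, $\sigma(S)\cap S=\emptyset$, and $a_j\le\gamma a_{\sigma(j)}$.

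Fix a group $S$ and a unit matrix $U$ supported on its columns. Let $\Phi$ be the restriction of $F$ to those columns, and define

$$Q(W,h):=\frac{\Phi(W+hU)-\Phi(W)}h.$$

**Lemma B.3.** *For $\|W\|\le R$ and $0<h\le2R$,*

$$\|Q(W,h)-Q(0,2R)\|\le22\gamma\eta\left(1+\frac{\log(2R/h)}{\log(2\gamma)}\right).$$

*Proof.* Let $U'$ be obtained by moving column $j$ of $U$ to position $\sigma(j)$, for each $j\in S$. With the convention $0/0=0$, define

$$\Psi:=\Big(\frac{a_j}{a_{\sigma(j)}}F_{\sigma(j)}\Big)_{j\in S},\qquad Q'(W,k):=\frac{\Psi(W+kU')-\Psi(W)}k.$$

The derivative $\partial_U\Phi$ is within $\eta$ of $GUA$, and $\partial_{U'}\Psi$ is within $\gamma\eta$ of the same matrix. The surrogate does not couple distinct columns. Hence

$$\begin{aligned}
\|\partial_U\Phi-\partial_{U'}\Psi\|&\le2\gamma\eta,\\
\|\partial_V\Phi\|&\le\eta\|V\|&&\text{if $V$ vanishes on }S,\\
\|\partial_V\Psi\|&\le\gamma\eta\|V\|&&\text{if $V$ vanishes on }\sigma(S).
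\end{aligned}\tag{6}$$

Consider the rectangle $W+[0,h]U+[0,k]U'$ with $h,k\le2R$. It lies in $\mathbb B(0,4R)$. The mean of $\partial_U\Phi$ over it is $\frac1k\int_0^kQ(W+sU',h)\,ds$, which by Eq. (6) is within $\eta k/h$ of $Q(W,h)$. Likewise, the mean of $\partial_{U'}\Psi$ is within $\gamma\eta h/k$ of $Q'(W,k)$. Whenever $1\le k/h\le2\gamma$, it follows that

$$\|Q(W,h)-Q'(W,k)\|\le\eta\Big(2\gamma+\frac kh+\frac{\gamma h}k\Big)\le5\gamma\eta. \tag{7}$$

Two uses of Eq. (7) show that dividing $h$ by a factor of at most $2\gamma$ changes $Q(W,h)$ by at most $10\gamma\eta$. Therefore

$$\|Q(W,h)-Q(W,2R)\|\le10\gamma\eta\left\lceil\frac{\log(2R/h)}{\log(2\gamma)}\right\rceil.$$

Finally, let $W'$ be $W$ with its columns in $S$ set to zero. By Eqs. (6) and (7), consecutive terms of

$$Q(0,2R),\quad Q(W',2R),\quad Q'(W',2R),\quad Q'(W,2R),\quad Q(W,2R)$$

differ by at most $\eta$, $5\gamma\eta$, $\gamma\eta$ and $5\gamma\eta$. Adding these bounds proves the lemma. □

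*Proof of Theorem 3.7.* Take $S=\{1\}$, $U=ve_1^\top$ for a unit vector $v$, and $h=2R/(1+t)$. Assumption 3.2 gives

$$\|\partial_U\Phi(W)-Q(W,h)\|\le\rho h/2\le\eta.$$

By Lemma B.3, $\|\partial_U\Phi(W)-\partial_U\Phi(0)\|\le46\eta\Lambda_\gamma(t)$ for $\|W\|\le R$. Since $\partial_U\Phi$ is within $\eta$ of $a_1Gv$ and $v$ is arbitrary,

$$a_1\|G(W)-G(0)\|\le48\eta\Lambda_\gamma(t),\qquad\|\nabla^2f(W)-\nabla^2f(0)\|\le50\eta\Lambda_\gamma(t).$$

Lemma B.1 with $w=50\eta\Lambda_\gamma(t)$ completes the proof. □

*Proof of Theorem 3.8.* Write $\Lambda=\Lambda_\gamma$. This function is increasing and concave, with $\Lambda(s)\ge1+\log(1+s)$. Also, $h\mapsto h\Lambda(2R/h)$ is increasing. Every layer has at least two columns, so $d\ge2L$.

**Step 1: one layer.** Take $y=x$ and fix a layer $l$ of dimension $d_l$. Decompose its radius-$R$ ball into chords parallel to $U$. The mean of $\partial_U\Phi$ over the ball is $\mathbb E\,Q(W,h)$, where $W$ and $h$ are the starting point and length of the chord through a uniform point.

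Let $v_j$ be the volume of the $j$-dimensional unit ball. Then

$$\mathbb E[2R/h]=2v_{d_l-1}/v_{d_l}\le d_l,$$

because the ball contains the double cone over its equator. The mean of $\partial_U\Phi$ is within $\eta$ of $\bar G_lUA$. Lemma B.3 and Jensen's inequality therefore give

$$\|\bar G_lUA-Q(0,2R)\|\le\eta+22\eta\Lambda(d).$$

Outside the columns $S$, the derivative $\partial_UF$ has norm at most $\eta$. Using Lemma B.3 once more, for $\|W\|\le R$ and $0<h\le R$,

$$\|F(W+hU)-F(W)-h\bar G_lUA\|\le h\eta\big[2+22\Lambda(d)+22\Lambda(2R/h)\big].$$

Let $E_l$ be the part of $E$ in layer $l$, and set $r_l:=\max\{\|E_l\|,R/\sqrt L\}$. For $h\le r_l$, the right side is at most $46r_l\eta\Lambda(d)$. Moving from $0$ to $E_l$ one column group at a time gives

$$\|\nabla_l\ell(x+E_l)-\nabla_l\ell(x)-\bar G_lE_lA\|\le138\,r_l\eta\Lambda(d).$$

Since $\sum_lr_l^2\le2R^2$, these errors have joint norm at most $196R\eta\Lambda(d)$.

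**Step 2: combining layers.** For a partition $\mathcal P$ of the layers, let

$$F^{\mathcal P}:=\big(\nabla_I\ell(x+E_I)\big)_{I\in\mathcal P},$$

where the subscript $I$ restricts to the layers in $I$. Since $K$ is block diagonal, disjoint $I$ and $I'$ satisfy

$$\|\nabla_I\ell(x+E_I+E_{I'})-\nabla_I\ell(x+E_I)\|\le\eta\|E_{I'}\|.$$

Splitting every part into at most two pieces thus changes $F^{\mathcal P}$ by at most $\eta\|E\|$, because the changes lie in orthogonal blocks. After $\lceil\log_2L\rceil\le2\Lambda(d)$ rounds, $\nabla\ell(x+E)$ has become $(\nabla_l\ell(x+E_l))_l$. Adding the error from Step 1 proves the theorem. □

## C Further Details on Section 4

Let $E:=\theta_2^\star-\theta_1^\star$, and let $\bar H$ be the mean of $H$ on $[\theta_1^\star,\theta_2^\star]$. As in Anonymous (2026), subtracting the two stationarity conditions gives $\alpha(\theta_2-\theta_1)=(\alpha I+\bar H)E$. Under Assumption 4.1, therefore,

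$$\|E\|\le\|\theta_2-\theta_1\|\le(1+\beta/\alpha)\|E\|,\qquad\theta_M-\theta_2^\star=(\alpha I+M)^{-1}(\bar H-M)E.$$

The objective $\mathcal L_2$ is $\alpha$-strongly convex and $(\alpha+\beta)$-smooth. So for $0\preceq M\preceq\beta I$,

$$\frac{\alpha}{2(\alpha+\beta)^2}\|(\bar H-M)E\|^2\le\mathrm{Gap}(\theta_M)\le\frac{\alpha+\beta}{2\alpha^2}\|(\bar H-M)E\|^2. \tag{8}$$

*Proof of Theorem 4.2.* We have $\|E\|\le R$ and $\|\bar H-K(x)\|\le\omega+\eta$. Parts (a) and (b) follow from Eq. (8), Theorems 3.4 and 3.7, and the bound $\omega\le\eta t$.

Each block of $\bar K$ is an average of the corresponding block of $K$ over points of $\mathbb B(x,R)$. Hence $0\preceq\bar K\preceq\beta I$ and $\|\bar K-K(x)\|\le\omega+2\eta$. This gives the first two terms of the minimum in (c). The third is Theorem 3.8, since $\bar HE=\nabla\ell(x+E)-\nabla\ell(x)$. □

*Proof of Corollary 4.3.* Theorem 3.4 or 3.7 gives $\omega\le C\eta\log(2+\rho R/\eta)$ for every positive $\eta\ge\eta^\star$, where we may take $C\ge1$. Since $\omega>0$, this forces $\eta^\star>0$.

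Put $u:=\omega/\eta^\star$. If $u\le1$, the first claim is immediate. Otherwise,

$$u\le C\log u+C\log(2+\rho R/\omega)\le\frac u2+C\log(2C)+C\log(2+\rho R/\omega),$$

and the first claim follows by rearranging.

For the second claim, choose $x'\in\mathcal B$ and a unit vector $v$ with $\|(H(x')-K(x'))v\|\ge\eta^\star/2$. By convexity, any point $y$ is the fine-tuned model of the base $y+\nabla\ell(y)/\alpha$. We may thus take $\theta_1^\star=x'$ and $\theta_2^\star=x'+sv$. Letting $s\to0$ in the lower bound of Eq. (8) completes the proof. □

## D Further Details on Section 5

*Proof of Theorem 5.1.* Replacing $\ell$ by $\lambda^2\ell(\cdot/\lambda)$ scales distances by $\lambda$ and gaps by $\lambda^2$. It preserves $\eta$, $\beta$ and $t$. We may therefore take $R=2$ and $\rho=t\eta/2$.

**The model.** Let $p=1/\gamma$. Let $S$ equal $1$ with probability $p$, and equal $p$ otherwise. Let $\xi$ be independent of $S$ and uniform on $[-\sqrt3,\sqrt3]$. The input is $a=(1,\zeta)$ with $\zeta=S\xi$. Then

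$$A=\mathbb E[aa^\top]=\mathrm{diag}(1,\mathbb ES^2),\qquad p\le\mathbb ES^2\le\mathbb ES\le\min\{1,2p\}.$$

So Assumption 3.6 holds.

For an integer $k\ge64$ and a number $\epsilon>0$, both chosen below, set

$$\tau:=k^{-1/2},\qquad g(z):=\min\big\{\log(1/\tau),\ \max\{0,\log(1/|z|)\}\big\},\qquad\beta:=\epsilon\log(1/\tau).$$

Let $\psi''=\epsilon g$ with $\psi'(0)=0$, and define

$$\ell(W):=\mathbb E\sum_{i=1}^m\psi\big((Wa)_i\big).$$

The Gauss–Newton form of K-FAC (Botev et al., 2017) is $K=A\otimes G$, where $G$ is diagonal with entries $\mathbb E\,\psi''((Wa)_i)$. Both $H$ and $K$ lie between $0$ and $\beta I$. Since $\|a\|\le2$ and $g$ is $\sqrt k$-Lipschitz, $H$ is $8\epsilon\sqrt k$-Lipschitz.

**The surrogate error.** The matrix $H-K$ has one $2\times2$ block for each row $(s,u)$ of $W$. With $X:=g(s+u\zeta)$, this block is

$$\epsilon\begin{pmatrix}0&\mathrm{Cov}(X,\zeta)\\\mathrm{Cov}(X,\zeta)&\mathrm{Cov}(X,\zeta^2)\end{pmatrix}.$$

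It vanishes if $s=u=0$. Otherwise, put $b(S):=g(\max\{|s|,S|u|\})$. The function $g$ is 1-Lipschitz in $\log|z|$. Hence $|b(1)-b(p)|\le\log\gamma$, and

$$\mathbb E\big[\,|X-b(S)|\ \big|\ S\big]\le\sup_{\max\{|s'|,|u'|\}=1}\mathbb E\big|\log|s'+u'\xi|\big|=:C_0.$$

The constant $C_0$ is finite. If $|u'|\le1/2$, then $|s'+u'\xi|\in[1-\sqrt3/2,\,2]$. Otherwise, $s'+u'\xi$ is supported in $[-3,3]$ and has density at most $1$.

Since $\mathbb E[\zeta\mid S]=0$,

$$|\mathrm{Cov}(X,\zeta)|=|\mathbb E[\zeta(X-b(S))]|\le2\sqrt3\,C_0p.$$

Subtracting the constant $b(1)$ from $X$ gives

$$|\mathrm{Cov}(X,\zeta^2)|\le4\,\mathbb ES^2\,(C_0+\log\gamma)\le8p(C_0+\log\gamma).$$

The range $0\le X\le\log(1/\tau)$ also gives $|\mathrm{Cov}(X,\zeta^2)|\le2p\log(1/\tau)$. Thus, for an absolute constant $C_1$,

$$\|H-K\|\le\frac{C_1\epsilon}\gamma\min\{\log(2\gamma),\log k\}\qquad\text{everywhere}. \tag{9}$$

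**The parameters.** Put $t':=t$ in part (a) and $t':=\min\{t,m\}$ in part (b). For a small absolute constant $c_1$, choose

$$(k,\epsilon):=\begin{cases}\big(64,\ c_1\eta\min\{t,\gamma\}\big)&\text{if }t'\le64\gamma^2,\\[2pt]\big(\lfloor t'\rfloor,\ c_1\eta\gamma/\log(2\gamma)\big)&\text{otherwise.}\end{cases}$$

In both cases, Eq. (9) gives Assumption 3.1. Also $8\epsilon\sqrt k\le t\eta/2$, using $8\gamma\le\sqrt{t'}$ in the second case, so Assumption 3.2 holds.

In the first case, $\Lambda_\gamma(t')\le8\gamma$. In the second, $\Lambda_\gamma(t')$ is within an absolute factor of $\gamma\log k/\log(2\gamma)$. Since $\beta=\frac\epsilon2\log k$, we conclude that

$$\beta\ge c_2\,\eta\min\{t,\Lambda_\gamma(t')\} \tag{10}$$

for an absolute constant $c_2>0$.

**The targets.** Take $\theta_1=\theta_1^\star=0$. Identify $s\in\mathbb R^m$ with the weight matrix whose first column is $s$ and whose second column is zero. At such a matrix, the gradient has first column $(\psi'(s_i))_i$ and second column zero. Integrating $g$ gives

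$$\psi'(\pm\tau)=\pm\beta\tau,\qquad\psi'(1)=\beta':=\epsilon(1-\tau)\le\beta/2.$$

Consequently, the target $(1+\beta'/\alpha)e_i$ fine-tunes to $e_i$. If $k\le m$, the target $(1+\beta/\alpha)s$ fine-tunes to $s$, for every $s\in\{\pm\tau\}^k\times\{0\}^{m-k}$. All these solutions are unit vectors. For $\alpha\ge\beta$, all these targets have norm at most $2=R$, and

$$\frac\alpha{\alpha+\beta'}-\frac\alpha{\alpha+\beta}\ge\frac\beta{8\alpha}. \tag{11}$$

**Part (a).** The Hessian block of the first row is $\beta A$ at $0$ and vanishes at $e_1$, so $\omega\ge\beta$. On the first column, CurvTV multiplies the target by $\alpha/(\alpha+\beta)$. By Eq. (11), its error on the target $(1+\beta'/\alpha)e_1$ is at least $\beta/(8\alpha)$. Strong convexity gives a gap of at least $\beta^2/(128\alpha)$. Eq. (10) finishes this part.

**Part (b).** Here $k\le m$. Suppose a linear rule $J$ has parameter error at most $\delta$ on all the targets above. Taking the inner product of each error with the corresponding solution gives

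$$\Big|\langle e_i,Je_i\rangle-\frac\alpha{\alpha+\beta'}\Big|\le\delta,\qquad\Big|\langle s,Js\rangle-\frac\alpha{\alpha+\beta}\Big|\le\delta.$$

The mean of $\langle s,Js\rangle$ over all sign patterns equals the mean of $\langle e_i,Je_i\rangle$ over $i\le k$. Eq. (11) therefore forces $\delta\ge\beta/(16\alpha)$, so some target has gap at least $\beta^2/(512\alpha)$. The claim follows from Eq. (10) and $\Lambda_\gamma(2m)\le2\Lambda_\gamma(m)$. □

**Tightness of Theorem 3.4.** In part (a), take $\gamma=1$ and $m\ge2$, and add $\beta z^2/2$ to $\psi$. The drift, the Lipschitz constant and the surrogate error are unchanged. Now $A=I$ and $\beta I\preceq G\preceq2\beta I$, so Assumption 3.3 holds with ratio $2$. For $t\ge1$, the drift is at least an absolute constant times $\eta\log(2+t)$.
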